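# The Optimal Regret of Meritocratic Cross-Population Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem, introduced by Kearns, Roth and Wu, of fairly selecting $k$ out of $n$ individuals who come from $d$ incomparable populations. An individual's quality is her unknown CDF value in her own population. Fairness requires that, with probability $1-\delta$, nobody is favored over a better individual by more than a factor $e^\varepsilon$. We give an algorithm with regret $O(\log(d/\delta)/(m\varepsilon^2))$ for every $k$, where $m$ is the size of the smallest population. For two populations of comparable size and constant $\varepsilon,\delta$, this improves the previous bound of $\tilde O(\sqrt k/n)$ to $O(1/n)$. The algorithm is also exactly ex-ante fair, whatever the population sizes. For $k\le n/2$, we show that it is optimal up to a universal constant among all algorithms, under a mild condition that cannot be dropped. Finally, we determine the exact leading constant of the optimal regret for large populations and small $\varepsilon$.

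## 1 Introduction

Suppose a foundation awards a hundred fellowships to a pool of historians, chemists and composers. It can rank the applicants in each field, and it would like to fund those who stand highest in their own professions. But it sees only the people who applied, and the thirtieth best chemist in the pool may stand above or below the thirtieth best historian. Any deterministic cutoff is then likely to prefer some applicant to a better one. A lottery near the cutoff softens this unfairness, at some cost in the quality of the fellows. How large must that cost be?

Kearns, Roth and Wu (2017), henceforth KRW, formalized this question. Their main result (Theorems 3.6 and 3.7 there) is an $(\varepsilon,\delta)$-approximately fair algorithm, FairTop, whose regret is, with probability $1-\beta$, at most
$$\left(\frac1\varepsilon\sqrt{\Big(\frac kn+\frac1m\Big)\frac1m}+\frac1{m\varepsilon^2}\right)\cdot\mathrm{polylog}(n,1/\beta,1/\delta).\tag{1}$$
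When a constant fraction of the pool is selected, this decays like $1/\sqrt m$, the rate at which CDF values can be estimated. Their lower bound concerns only exact fairness. In this paper we show that the cost of approximate fairness decays like $1/m$, and we identify its dependence on the other parameters.

### 1.1 Our Results

Let the population sizes be $m=m_1\le\dots\le m_d$. Throughout, $d\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. Our bounds are stated in terms of the unique number $H>0$ with
$$\sum_{j=1}^d e^{-m_jH}=\delta .$$
It satisfies $\ln(1/\delta)/m\le H\le\ln(d/\delta)/m$, with equality on the right when all the sizes are equal.

Our main upper bound (Theorems 3.4 and 3.5) is an $(\varepsilon,\delta)$-fair algorithm, PowerTop, that selects exactly $k$ individuals and has regret
$$O\big(\min\{1,H/\varepsilon^2\}\big).$$
This removes the first term of (1), as well as all the factors of $\log n$. PowerTop is at the same time exactly ex-ante fair, a guarantee that KRW proved for their greedy rule when the populations have equal sizes. A variant that selects $k$ individuals in expectation has the same regret and is ex-post fair within each population (Theorem 4.1).

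We then show that, for $k\le n/2$, every $(\varepsilon,\delta)$-fair algorithm has worst-case regret $\Omega(\min\{1,H/\varepsilon^2\})$, even if it uses the raw scores (Theorem 5.1). This needs one side condition. It holds whenever $km/n\ge C\delta$, for a universal constant $C$, and for equal sizes it reads $k\ge C\delta$. For two populations the condition is necessary up to the value of $C$.

Finally, we find the leading constant of the optimal regret for any fixed $d$, when the proportions $m_j/n$ and $k/n$ converge in $(0,1)$ and $n^{-1/2}\ll\varepsilon\ll1$ (Theorem 6.1). For two populations, the optimal regret is
$$(1+o(1))\,\frac{z_{\delta/2}^2}{2\varepsilon^2}\Big(1-\frac kn\Big)\Big(\frac1{m_1}+\frac1{m_2}\Big),\tag{2}$$
where $z_{\delta/2}$ is the upper $\delta/2$ quantile of the standard normal distribution.

| | KRW | This paper |
|---|---|---|
| Approximate fairness, upper bound | $\tilde O\Big(\frac{\sqrt{k/d}}{m\varepsilon}+\frac1{m\varepsilon^2}\Big)$ | $O\Big(\frac{\log(d/\delta)}{m\varepsilon^2}\Big)$ |
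| Approximate fairness, lower bound | none | $\Omega\Big(\min\Big\{1,\frac{\log(d/\delta)}{m\varepsilon^2}\Big\}\Big)$ † |
| Exact fairness, lower bound | $\Omega(1)$ for $d=2$, $k\ge m^{1/2+\Omega(1)}$, $\delta<0.0002$ | $\Omega(1)$ † |

Table 1: Regret under ex-interim fairness for $d$ populations of size $m$. † For $C\delta\le k\le n/2$.

The improvement rests on an identity: the regret of a lottery is governed by the *variance* of a random cutoff. Blurring the cutoff over $W$ positions displaces about $W$ of the $k$ selected individuals, whereas the analysis behind (1) charges all $k$ of them. We remove the logarithms by letting selection probabilities decay as a power law. Except in Theorem 6.1, we have not optimized constants.

### 1.2 Related Work

The model and the fairness notions are those of KRW, who build on Dwork et al. (2012) and Joseph et al. (2016). We know of no later improvement of (1), and of no earlier lower bound for approximate fairness in this model. Grazzi et al. (2022) use within-group CDF values as merit in linear contextual bandits, without a pairwise constraint on selection probabilities. Bairaktari et al. (2023) and Goldberg et al. (2026) design optimal or near-optimal lotteries under additive Lipschitz constraints on *observed* scores. Here the constraint is multiplicative and refers to an order that the algorithm cannot see.

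Several of our tools come from earlier work.

- Power-law selection probabilities appear in the power mechanism of Epasto et al. (2020).
- Our confidence intervals are ratio bounds for the empirical CDF in the style of Wellner (1978), and our subsampling step is degree elevation of Bernstein polynomials.
- Lower bounds that chain together individuals who cannot be told apart are due to Joseph et al. (2016) and KRW.
- Our reduction to rank-based algorithms adapts the Ramsey argument for order invariance (Moran et al., 1985). Yu and Chow (1991) prove an analogous reduction for estimators of a continuous CDF.
- Section 6 uses the classical Brunn–Minkowski proof of the isodiametric inequality.

## 2 Model and Preliminaries

Population $j$ contributes $m_j$ labeled candidates, with independent scores from an unknown continuous distribution $\mathcal F_j$. Let $n=\sum_jm_j$, $1\le k\le n$ and $q=k/n$. A candidate $a$ of population $j$ with score $x_a$ has *CCDF value* $p_a=1-\mathcal F_j(x_a)$. These values are i.i.d. uniform on $(0,1)$, and smaller is better.

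We distinguish a candidate's *rank* in her own population, which is observed, from her *position* among all $n$ CCDF values, which is not. We write $(i,j)$ for the candidate of rank $i$ in population $j$. Her empirical CCDF value is $\hat p_{ij}=i/m_j$, and $\mathbb E\,p_{ij}=i/(m_j+1)$.

An algorithm is a measurable map from the score vector $X$ to selection probabilities $\pi(X)\in[0,1]^n$ that sum to $k$. Systematic sampling (Madow, 1949) realizes any such vector while selecting exactly $k$ candidates. It lays intervals of lengths $\pi_a$ end to end, draws $U$ uniformly from $(0,1)$, and selects the intervals that contain $U,U+1,\dots,U+k-1$. As in KRW, the *regret* is
$$\mathcal R=\mathbb E\Big[\frac1k\sum_a\pi_ap_a\Big]-\frac q2 .$$

### 2.1 Fairness Formulation

**Definition 2.1 (Approximate Ex-Interim Fairness).** An outcome is *fair* if $\pi_b\le e^\varepsilon\pi_a$ for all candidates $a,b$ with $p_a\le p_b$. An algorithm is *$(\varepsilon,\delta)$-fair* if, for all continuous $\mathcal F_1,\dots,\mathcal F_d$, the outcome is fair with probability at least $1-\delta$. Exact fairness is the same requirement with $\varepsilon=0$.

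**Definition 2.2 (Ex-Ante Fairness).** An algorithm is *ex-ante fair* if $\mathbb E[\pi_a-\pi_b\mid p_a,p_b]\ge0$ whenever $p_a<p_b$, for all labeled candidates $a,b$.

We write $\mathcal R^*$ for the infimum, over $(\varepsilon,\delta)$-fair algorithms, of the supremum of the regret over continuous distributions.

### 2.2 Oblivious Algorithms

An algorithm is *oblivious* if it depends only on how the labeled candidates are ranked in each population. The simplest example is a *table*: a fixed array $(\pi_{ij})$ in $[0,1]$ with sum $k$, which gives probability $\pi_{ij}$ to candidate $(i,j)$. Its *failure probability* is the probability of an unfair outcome. Neither this nor its regret depends on the distributions.

The rankings of the labels are independent of the order statistics $(p_{ij})$. By conditioning on the rankings, we may view any oblivious algorithm as a random table. Its regret and failure probability are the averages of those of its tables.

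**Lemma 2.3.** *Restricting to oblivious algorithms does not change $\mathcal R^*$.*

The proof is in Appendix B. Next, given $1\ge z_1\ge\dots\ge z_M\ge0$, define its *cutoff* to be a random variable $T\in\{0,\dots,M\}$ with $\Pr[T\ge t]=z_t$.

**Lemma 2.4.** *If $\sum_tz_t=qM$, then $\mathbb E\,T=qM$ and*
$$\frac1{qM}\sum_{t=1}^Mz_t\,\frac t{M+1}-\frac q2=\frac{1-q}{2(M+1)}+\frac{\operatorname{Var}T}{2qM(M+1)} .$$

*Proof.* We have $\sum_tz_t=\mathbb E\,T$ and $\sum_ttz_t=\mathbb E[T(T+1)]/2=(q^2M^2+qM+\operatorname{Var}T)/2$. □

## 3 An Optimal Approximately Fair Algorithm

We construct the algorithm in three steps.

1. We show that all the empirical CCDF values are accurate on a shifted logarithmic scale, with no union bound over candidates.
2. We give a subroutine, Lift, that turns a selection rule for the smallest population into an ex-ante fair table with the same regret.
3. We apply Lift to a capped power law, whose logarithm is Lipschitz on that scale and whose cutoff has small variance.

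For a shift $\ell\in(0,1/2]$, define
$$\rho(x,y)=\Big|\ln\frac{x+\ell}{y+\ell}\Big|,\qquad \eta=\sqrt{H/\ell}.$$
The proofs omitted from this section are in Appendix C.

### 3.1 Confidence Intervals for CCDF Values

**Lemma 3.1.** *Suppose $\eta\le1/128$. With probability at least $1-\delta$, every candidate $a$ satisfies $\rho(p_a,\hat p_a)\le7\eta$.*

### 3.2 The Lift Subroutine

Let $f:[0,1]\to[0,1]$ be nonincreasing, with
$$\sum_{r=0}^{m-1}f(r/m)=qm.\tag{3}$$
Lift treats every candidate as though her population had only $m$ members.

> **Algorithm 1** Lift$(f)$
>
> For each $(i,j)$, let $R_{ij}$ be the hypergeometric random variable that counts the candidates better than $(i,j)$ in a uniformly random set of $m-1$ other members of population $j$.
>
> **Output:** the table $\pi_{ij}=\mathbb E\,f(R_{ij}/m)$.

**Lemma 3.2.** *The entries $\pi_{ij}$ are nonincreasing in $i$, and $\sum_i\pi_{ij}=qm_j$ for every $j$. The table is ex-ante fair, and its regret is*
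$$\frac{1-q}{2(m+1)}+\frac{\operatorname{Var}T}{2qm(m+1)},$$
*where $T$ is the cutoff of $f(0),f(1/m),\dots,f((m-1)/m)$.*

*Proof.* Monotonicity holds because $R_{ij}$ is stochastically increasing in $i$. Consider a labeled candidate with CCDF value $p$, in any population. The number of her $m-1$ sampled peers who are better than she is has law $\mathrm{Bin}(m-1,p)$. Her expected selection probability is therefore
$$\phi(p)=\mathbb E\,f(\mathrm{Bin}(m-1,p)/m).$$
This function is nonincreasing and the same for all populations, and conditioning on a member of another population does not affect it. This gives ex-ante fairness across populations. Within a population, ex-ante fairness follows from monotonicity.

By the beta integral,
$$\int_0^1\phi=\frac1m\sum_rf(r/m)=q,\qquad\int_0^1p\,\phi(p)\,dp=\frac1m\sum_rf(r/m)\frac{r+1}{m+1}.$$
The sum $\sum_i\pi_{ij}$ is deterministic, so it equals its expectation $qm_j$. The regret is $q^{-1}\int p\phi-q/2$, and Lemma 2.4 gives the stated formula. □

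Choosing $f$ so that $T\in\{\lfloor qm\rfloor,\lceil qm\rceil\}$ gives $\operatorname{Var}T\le qm$. Thus ex-ante fairness alone can be had with regret at most $1/(m+1)$ for arbitrary sizes, which addresses the case left open in footnote 4 of KRW.

For ex-interim fairness, we need to know that Lift changes a smooth rule very little.

**Lemma 3.3.** *Suppose $f>0$ and $|\ln f(x)-\ln f(y)|\le\gamma\rho(x,y)$ for all $x,y$, where $\eta\le1/128$ and $\gamma\eta\le1/2$. Then $|\ln\pi_{ij}-\ln f(\hat p_{ij})|\le7\gamma\eta$ for all $i,j$.*

### 3.3 Wrapping Up

> **Algorithm 2** PowerTop$(X,\varepsilon,\delta,k)$, with a parameter $g\ge4$ (by default $g=4$)
>
> Let $B=2^{10}g^2H/\varepsilon^2$. If $B>1/2$, let $f\equiv q$. Otherwise let
> $$\ell=\max\{q/2,B\},\qquad\gamma=g\sqrt{\ell/B},\qquad f(x)=\min\{1,A(x+\ell)^{-\gamma}\},$$
> where $A>0$ is chosen so that (3) holds.
>
> Select $k$ candidates by systematic sampling from Lift$(f)$, listing the candidates in increasing order of $i/(m_j+1)$.

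**Theorem 3.4.** *PowerTop is $(\varepsilon,\delta)$-fair and ex-ante fair.*

*Proof.* Ex-ante fairness follows from Lemma 3.2. If $B>1/2$, all the probabilities are equal. Otherwise $\eta\le\sqrt{H/B}\le1/128$ and $\gamma\eta=\varepsilon/32$, and $\ln f$ is $\gamma$-Lipschitz with respect to $\rho$. By Lemmas 3.1 and 3.3, with probability at least $1-\delta$ every candidate satisfies
$$|\ln\pi_a-\ln f(p_a)|\le14\gamma\eta<\varepsilon/2 .$$
On this event, $p_a\le p_b$ implies $\pi_b\le e^{\varepsilon/2}f(p_b)\le e^{\varepsilon/2}f(p_a)\le e^\varepsilon\pi_a$. □

**Theorem 3.5.** *PowerTop has regret at most $9B$. In particular, for all $k$ and all population sizes,*
$$\mathcal R^*=O\big(\min\{1,H/\varepsilon^2\}\big)=O\Big(\frac{\log(d/\delta)}{m\varepsilon^2}\Big).$$

The bound (1) holds with high probability over the algorithm's coins. We can improve it in that form too.

**Corollary 3.6.** *Let $\beta\in(0,1)$ and $g=4+\log_2(n/\beta)$. With probability at least $1-\beta$ over the coin $U$ of PowerTop, the regret conditional on $U$ is at most $14B=O(H\log^2(n/\beta)/\varepsilon^2)$.*

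## 4 Within Population Ex-Post Fairness

An algorithm is ex-post fair within populations if it always selects a prefix of each population's ranking. KRW (Theorem 4.2) obtain this while selecting approximately $k$ candidates, with regret $\tilde O(\sqrt{k/(mn)}/\varepsilon+1/(m\varepsilon^2))$. The first term is unnecessary here as well. In the following statement, regret is still normalized by the target $k$.

**Theorem 4.1.** *There is an algorithm that is $(\varepsilon,\delta)$-fair, ex-ante fair and ex-post fair within populations, and has regret $O(H/\varepsilon^2)$. The number of candidates it selects has mean $k$ and variance $O(km_dH/\varepsilon^2)$.*

*Proof.* Take the table of PowerTop. Independently for each $j$, draw the cutoff $T_j$ of $(\pi_{ij})_i$ and select the best $T_j$ members of population $j$. The selection probabilities are unchanged, so Theorems 3.4 and 3.5 apply and $\mathbb E\sum_jT_j=k$.

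For the sequence $(\pi_{ij})_i$, the left side of Lemma 2.4 equals $q^{-1}\int p\phi-q/2=\mathcal R$. Hence $\operatorname{Var}T_j\le2qm_j(m_j+1)\mathcal R$, and these variances sum to at most $4km_d\mathcal R$. □

## 5 Lower Bound for Approximate Fairness

**Theorem 5.1.** *There are universal constants $c,C>0$ such that, if $k\le n/2$ and*
$$km/n\ge Ce^{-mH},\tag{4}$$
*then $\mathcal R^*\ge c\min\{1,H/\varepsilon^2\}$.*

We always have $e^{-mH}\le\delta$, and for equal sizes $e^{-mH}=\delta/d$. This gives the forms of (4) quoted in the introduction. Letting $\varepsilon\to0$ shows that exact fairness has regret $\Omega(1)$ under the same conditions. Our bounds are worst-case over continuous distributions, whereas KRW's bound for exact fairness holds already for Gaussians.

The idea is to sort the entries of a table and show that the sorted sequence cannot fall quickly. A steep fall would identify a fixed set of ranks that almost always contains the best candidates and few others, and the populations fluctuate too much for such a set to exist.

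Let $\pi^*_1\ge\dots\ge\pi^*_n$ be the sorted entries of a table. Let $T^*$ be their cutoff, so that $\mathbb E\,T^*=k$.

**Lemma 5.2.** *Every table has the following properties.*

*(a) Its regret is at least $\operatorname{Var}T^*/(2k(n+1))$.*

*(b) In a fair outcome, the candidate $a$ in position $t$ has $e^{-\varepsilon}\pi^*_t\le\pi_a\le e^\varepsilon\pi^*_t$.*

*Proof.* (a) By the rearrangement inequality, $\sum_a\pi_ap_a\ge\sum_t\pi^*_tp_{(t)}$, where $p_{(t)}$ is the $t$-th smallest CCDF value. Since $\mathbb E\,p_{(t)}=t/(n+1)$, Lemma 2.4 applies.

(b) By counting, some candidate in a position at least $t$ has probability at least $\pi_t^*$, and some candidate in a position at most $t$ has probability at most $\pi^*_t$. Compare $a$ with each of them. □

**Lemma 5.3.** *There are universal constants $C$ and $c_1\in(0,1/20]$ for which the following holds, with $\theta=c_1\sqrt{\min\{1,H\}}$. Assume (4), and consider a table with failure probability at most $3\delta/2$. For every integer $t\in[k/2,3n/4]$ there is an integer $t^+\le n$ with*
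$$\sqrt{t^+}\ge\sqrt t+\theta\sqrt n/2\qquad\text{and}\qquad\pi^*_{t^+}\ge e^{-2\varepsilon}\pi^*_t .$$

The proof is in Appendix D.

*Proof of Theorem 5.1.* By Lemma 2.3 we may consider a random table whose average failure probability is at most $\delta$. By Markov's inequality, with probability at least $1/3$ the table has failure probability at most $3\delta/2$. Regret is nonnegative, so it suffices to treat one such table. Let
$$\Delta=c_1\sqrt{n\min\{1,H/\varepsilon^2\}}\le\theta\sqrt n/\varepsilon .$$
By Lemma 5.2(a), it is enough to show that $\operatorname{Var}T^*=\Omega(k\Delta^2)$.

Write $S(u)=\Pr[T^*\ge u]$. We claim that
$$S(u')\ge e^{-6}S(u)\qquad\text{whenever }k/2\le u\le u'\le3n/4\text{ and }\sqrt{u'}-\sqrt u\le\Delta.\tag{5}$$
To see this, start from $\lceil u\rceil$ and apply Lemma 5.3 until the current integer is at least $u'$. This takes at most $\lceil2/\varepsilon\rceil\le3/\varepsilon$ steps, each of which loses at most a factor $e^{2\varepsilon}$.

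Suppose first that $\Delta^2\le16k$, and put $h=\sqrt k\Delta/8\le k/2$. Then (5) applies to $u=k-h$ and $u'=k+h$, so
$$\Pr[|T^*-k|\ge h]\ge1-S(u)+e^{-6}S(u)\ge e^{-6}.$$
Hence $\operatorname{Var}T^*\ge e^{-6}k\Delta^2/64$.

Suppose instead that $\Delta^2>16k$, and put $Q=\mathbb E[(T^*)^2\mathbf 1\{T^*\ge\Delta^2\}]$. Splitting $\mathbb E\,T^*$ at $k/2$ and $\Delta^2$, and applying (5) to these two points, gives
$$k\le\frac k2+\Delta^2S(k/2)+\frac Q{\Delta^2}\le\frac k2+e^6\Delta^2S(\Delta^2)+\frac Q{\Delta^2}\le\frac k2+(e^6+1)\frac Q{\Delta^2}.$$
When $T^*\ge16k$ we have $(T^*-k)^2\ge(T^*)^2/2$. Hence $\operatorname{Var}T^*\ge Q/2\ge k\Delta^2/(4e^6+4)$. □

**Remark 5.4.** Condition (4) cannot be dropped. Let $d=2$, so that $e^{-mH}\in[\delta/2,\delta]$, and suppose $km/n\le\delta$. With probability at least $1-\delta$, the smaller population has no member in the first $k$ positions. Selecting the best $k$ members of the larger population is therefore $(0,\delta)$-fair. Its regret is $\frac{k+1}{2(m_2+1)}-\frac k{2n}\le\frac3{2n}$.

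## 6 The Leading Constant

In this section $d$ and $\delta$ are fixed, and $n\to\infty$ with
$$m_j/n\to\nu_j>0,\qquad k/n\to q_0\in(0,1),\qquad\varepsilon\to0,\qquad n\varepsilon^2\to\infty .$$
Let $G\in\mathbb R^d$ have independent coordinates $G_j\sim\mathcal N(0,1/\nu_j)$, and write $\operatorname{osc}(z)=\max_jz_j-\min_jz_j$. For $u\in(0,1]$, define $w(u)\ge0$ by
$$\Pr[\operatorname{osc}(G)>w(u)]=u .$$
The function $w$ is continuous and strictly decreasing, and $w(1)=0$. Let $\Gamma$ be the greatest convex function on $(0,1]$ that is at most $w^2$.

**Theorem 6.1.** *In this limit,*
$$\mathcal R^*=\frac{(1-q_0)\,\Gamma(\delta)+o(1)}{2n\varepsilon^2}.$$

For $d=2$ we have $w(u)^2=(1/\nu_1+1/\nu_2)z_{u/2}^2$. This is convex, because the $\chi^2_1$ density is decreasing. So $\Gamma=w^2$, which gives (2).

The theorem follows from two matching statements about tables, proved in Appendix E. Call $\overline{\mathcal R}=2n\varepsilon^2\mathcal R/(1-q_0)$ the *scaled regret*.

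**Lemma 6.2.** *Let $u\in(0,1]$ and $\omega>w(u)$. There are tables with failure probability at most $u$ for all large $n$, and with $\limsup\overline{\mathcal R}\le\omega^2$.*

**Lemma 6.3.** *Let $u\in(0,1)$. Every sequence of tables with failure probability at most $u$ has $\liminf\overline{\mathcal R}\ge w(u)^2$.*

*Proof of Theorem 6.1.* The value $\Gamma(\delta)$ is the infimum of $\lambda w(u_1)^2+(1-\lambda)w(u_2)^2$ over convex combinations $\lambda u_1+(1-\lambda)u_2=\delta$. An algorithm can mix two tables from Lemma 6.2 by using the ranking of the labels in population 1 as a coin. This ranking is uniform on $m!$ values, so $\lambda$ can be realized to within $1/m!$, rounding in favor of the smaller $u_i$. This proves the upper bound.

For the lower bound, let $\psi$ be a supporting line of $\Gamma$ at $\delta$. Then $\psi\le w^2$, and $\psi$ is nonincreasing because $\Gamma\ge0=\Gamma(1)$. We claim that, uniformly over tables, a table with failure probability $u$ has $\overline{\mathcal R}\ge\psi(u)-o(1)$.

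If not, some subsequence of tables violates this by a fixed margin, with failure probabilities converging to some $u_\infty$. The case $u_\infty=1$ is impossible, since $\psi(1)\le0\le\overline{\mathcal R}$. The case $u_\infty<1$ contradicts Lemma 6.3 with $u\downarrow u_\infty$.

Averaging the claim over the tables of a fair oblivious algorithm gives $\overline{\mathcal R}\ge\psi(\delta)-o(1)=\Gamma(\delta)-o(1)$. Lemma 2.3 completes the proof. □

## A Basic Probability Tools

A hypergeometric random variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). The following standard bounds therefore apply to both binomial and hypergeometric variables.

**Fact A.1.** *Let $N$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2$. Then:*

*(a) $\Pr[|\sqrt N-\sqrt\mu|\ge t]\le2e^{-t^2}$ for $t\ge0$;*

*(b) $\Pr[N>\mu]\ge\min\{1,\sigma^2\}/16$;*

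*(c) $\Pr[N=i]\le1/\sigma$ for every $i$.*

*Proof.* We may assume $\sigma>0$.

(a) The Chernoff bound for either tail at $x$ is $\exp(-(x\ln(x/\mu)-x+\mu))$. The inequality $\ln\sqrt{\mu/x}\le\sqrt{\mu/x}-1$ gives $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

(b) Let $Y=N-\mu$, so that $\mathbb EY^4\le3\sigma^4+\sigma^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\sigma^6/\mathbb EY^4$. Cauchy–Schwarz gives $(\mathbb E|Y|/2)^2=(\mathbb EY_+)^2\le\sigma^2\Pr[Y>0]$. So $\Pr[Y>0]\ge\sigma^2/(12\sigma^2+4)$.

(c) For $|t|\le\pi$, the characteristic function has modulus at most $e^{-\sigma^2(1-\cos t)}\le e^{-2\sigma^2t^2/\pi^2}$. Apply Fourier inversion. □

**Fact A.2.** *For $x\in(0,1)$ and an integer $0\le i\le Mx$,*
$$\Pr[\mathrm{Bin}(M,x)\le i]\ge\frac14\exp\Big(-\frac{2(Mx-i)^2}{Mx(1-x)}\Big).$$

*Proof.* Call this probability $P$. Under $\mathrm{Bin}(M,i/M)$ the same event has probability at least $1/2$, because an integer mean of a binomial is a median (Kaas and Buhrman, 1980). The data processing inequality for relative entropy gives $M\,\mathrm{kl}(i/M,x)\ge\frac12\ln(1/P)-\ln2$. Now use $\mathrm{kl}(y,x)\le(y-x)^2/(x(1-x))$. □

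**Fact A.3 (Joag-Dev and Proschan, 1983).** *If $(N_1,\dots,N_d)$ is multivariate hypergeometric, then $\Pr[N_j\le v_j\text{ for all }j]\le\prod_j\Pr[N_j\le v_j]$ for all $v_1,\dots,v_d$. The same holds for the events $N_j\ge v_j$.*

## B Missing Proofs for Section 2

*Proof of Lemma 2.3.* Let $\pi$ be $(\varepsilon,\delta)$-fair. Fix $\xi\in(0,1)$ and an integer $K\ge2n^2/\xi$. Partition the polytope of selection vectors into finitely many Borel cells of sup-norm diameter at most $\xi$, and color each $X\in\mathbb R^n$ by the cell containing $\pi(X)$.

By the Lebesgue density theorem, almost every $X$ is a density point of its color class. So there are arbitrarily large finite sets $Z\subset\mathbb R$ such that every $n$-tuple of distinct points of $Z$ is such a density point; indeed, almost every $Z$ of a given size works.

Label each $n$-element subset of $Z$ by the list of the colors of its $n!$ orderings. If $Z$ is large enough, Ramsey's theorem gives $dK$ points of $Z$ all of whose $n$-element subsets have the same label. Split these points into $d$ consecutive blocks $Z_1,\dots,Z_d$ of size $K$.

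Consider tuples of distinct points in which the scores of population $j$ lie in $Z_j$. The color of such a tuple depends only on the rankings within the populations. For each profile of rankings, choose a vector in the corresponding cell. This defines an oblivious algorithm $\pi^\xi$.

Now let $\mathcal F_j$ be uniform on $Z_j+[-h,h]$, for small $h>0$. With probability at least $1-\xi/2$, the $n$ scores have distinct centers. Given distinct centers, $X$ is uniform on a small cube around a density point. If $h$ is small enough, $X$ then has the same rankings as its center, and it has the same color with probability at least $1-\xi/2$. Under these distributions,
$$\Pr\big[\|\pi(X)-\pi^\xi(X)\|_\infty\le\xi\big]\ge1-\xi.\tag{6}$$

Oblivious algorithms form a compact set, so $\pi^\xi\to\pi^0$ along some sequence $\xi\to0$. The regret and failure probability of $\pi^0$ do not depend on the distributions. By (6), its regret is at most the worst-case regret of $\pi$.

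Finally, $\pi^0$ takes finitely many values, so all of its violations $\pi^0_b>e^\varepsilon\pi^0_a$ hold with a common positive margin. For small $\xi$ in the sequence, $\pi$ shares these violations on the event in (6). Hence $\pi^0$ has failure probability at most $\delta+\xi$. Let $\xi\to0$. □

## C Missing Proofs for Section 3

We use repeatedly that $1/m\le2H$, which holds because $e^{-mH}\le\delta\le1/2$.

*Proof of Lemma 3.1.* Fix $j$. Let $D(p)$ be the fraction of population $j$ with CCDF value at most $p$, minus $p$. The process $(1-\ell)D(p)/(1-p)$ is a martingale as $p$ increases from $0$ to $\ell$. The process $\ell D(p)/p$ is a martingale as $p$ decreases from $1$ to $\ell$. Both end at $D(\ell)$.

By Doob's maximal inequality applied to their exponentials, the multiplicative Chernoff bound for $D(\ell)$ also bounds their suprema. So each process reaches $3\eta\ell$ in absolute value with probability at most $2\exp(-m_j\ell(3\eta)^2/3)=2e^{-3m_jH}$. The total over both processes and all populations is at most
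$$\sum_j4e^{-3m_jH}\le\sum_je^{-m_jH}=\delta.$$

Outside these events, $|D(p)|\le6\eta\ell$ for $p\le\ell$, and $|D(p)|\le3\eta p$ for $p\ge\ell$. Thus $|\hat p_a-p_a|\le6\eta(p_a+\ell)$ for every $a$, and $\rho(p_a,\hat p_a)\le-\ln(1-6\eta)\le7\eta$. □

*Proof of Lemma 3.3.* We have $1/(m\ell)\le2\eta^2$, and in particular $m\ge2$. Write $R=R_{ij}$ and $\mu=\mathbb ER=(m-1)(i-1)/(m_j-1)$. Then $|\mu/m-i/m_j|\le2/m$, so
$$\rho(\mu/m,\hat p_{ij})\le2/(m\ell)\le4\eta^2\le\eta.\tag{7}$$

The map $v\mapsto\ln(v^2+m\ell)$ is $(m\ell)^{-1/2}$-Lipschitz. With $W=|\sqrt R-\sqrt\mu|$ and $\lambda=\sqrt2\gamma\eta\le1$, it follows that $|\ln f(R/m)-\ln f(\mu/m)|\le\lambda W$. By Fact A.1(a),
$$\mathbb E\,e^{\lambda W}\le1+2\lambda\int_0^\infty e^{t-t^2}dt\le1+4\lambda\le e^{6\gamma\eta}.$$
Jensen's inequality then gives $\mathbb E\,e^{-\lambda W}\ge e^{-6\gamma\eta}$. Hence $|\ln\pi_{ij}-\ln f(\mu/m)|\le6\gamma\eta$. Combine this with (7). □

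*Proof of Theorem 3.5.* Regret is always at most $1$, and it is zero when $k=n$. So assume $B\le1/2$ and $k<n$. We bound $\operatorname{Var}T$ in Lemma 3.2.

Let $r_0$ be the least integer $r\ge0$ with $f(r/m)<1$. By (3), $r_0\le qm<m$. Put $f_0=f(r_0/m)$ and $D=r_0+\ell m\le3\ell m$. Let $\Lambda\ge0$ have tail $\Pr[\Lambda>z]=(1+z/D)^{-\gamma}$. Then $T\ge r_0$, and $\Pr[T-r_0>z]\le f_0\Pr[\Lambda>z]$ for all integers $z\ge0$. Hence
$$\operatorname{Var}T\le\mathbb E(T-r_0)^2\le f_0\,\mathbb E(\Lambda+1)^2 .$$
Since $\gamma\ge4$,
$$\mathbb E\Lambda^2=\frac{2D^2}{(\gamma-1)(\gamma-2)}\le48\,(\ell m/\gamma)^2 .$$
Also $\ell m/\gamma=m\sqrt{\ell B}/g\ge mB/g\ge1$. By Minkowski's inequality,
$$\operatorname{Var}T\le64f_0(\ell m/\gamma)^2=64f_0\ell Bm^2/g^2 .$$

We claim that $f_0\ell\le gq$. This is clear if $\ell=q/2$. If $\ell=B$, then $\gamma=g$ and $f(x)\ge f(0)(1+x/\ell)^{-g}$. By (3) and monotonicity,
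$$q\ge\int_0^\ell f\ge f_0\,\ell\,\frac{1-2^{1-g}}{g-1}\ge\frac{f_0\ell}g .$$
Thus $\operatorname{Var}T\le16qBm^2$, and Lemma 3.2 gives $\mathcal R\le1/(2m)+8B\le9B$. □

*Proof of Corollary 3.6.* Again we may assume $B\le1/2$ and $k<n$. In the notation above, $A=f_0(D/m)^\gamma\le(3\ell)^\gamma$. So if $\hat p_{ij}\ge5\ell$, Lemma 3.3 gives $\pi_{ij}\le2\cdot2^{-\gamma}\le\beta/n$. With probability at least $1-\beta$, therefore, every selected $(i,j)$ has $i/(m_j+1)\le5\ell$.

Let $e_1\le\dots\le e_k$ be the values $i/(m_j+1)$ of the selected candidates. They are functions of $U$, and the regret conditional on $U$ is $\frac1k\sum_te_t-q/2$. The candidates are listed in increasing order of these values, so every possible value of $e_t$ is at most every possible value of $e_{t+1}$. Hence $\sum_te_t\le\mathbb E\sum_te_t+e_k$. On the event above, the conditional regret is at most $9B+5\ell/k$. This is at most $14B$, because $\ell/k\le\max\{1/(2n),B\}=B$. □

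## D Missing Proofs for Section 5

*Proof of Lemma 5.3.* Put
$$x=t/n,\qquad x'=(\sqrt x+\theta)^2\le7/8,\qquad t^+=\lceil n(x+x')/2\rceil .$$
Concavity of the square root gives $\sqrt{t^+}\ge\sqrt t+\theta\sqrt n/2$. Suppose for contradiction that $\pi^*_{t^+}<e^{-2\varepsilon}\pi^*_t$.

Let $V=\{(i,j):\pi_{ij}\ge e^{-\varepsilon}\pi^*_t\}$. This is a fixed set; let $v_j$ be the number of its members in population $j$. Let $N_j(t)$ be the number of members of population $j$ in the first $t$ positions. The vector $(N_j(t))_j$ is multivariate hypergeometric.

By Lemma 5.2(b), in a fair outcome $V$ contains everyone in positions up to $t$ and nobody in positions from $t^+$ on. So with probability at least $1-3\delta/2\ge1/4$,
$$N_j(t)\le v_j\le N_j(t^+-1)\qquad\text{for all }j.\tag{8}$$

For $j<d$ we have $m_j\le n/2$. So $N_j(t)$ has mean $\mu_j=xm_j$ and variance
$$\mu_j\Big(1-\frac{m_j}n\Big)\frac{n-t}{n-1}\ge\frac{\mu_j}8 .$$
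Write $y_j=e^{-m_jH}$. Then $y_1\ge\dots\ge y_d$ and $\sum_{j<d}y_j\ge\delta/2$. Condition (4) and $t\ge k/2$ give $\mu_j\ge Cy_1/2$. We fix the constants as
$$y_0=\big(2^{-10}e^{-32}/13\big)^2,\qquad c_1=2^{-11}/\sqrt{\ln(1/y_0)},\qquad C=2^{13}/y_0 .$$

**Case 1: $y_1\le y_0$.** Let $\alpha_j=\Pr[N_j(t)>v_j]$ and $\alpha'_j=\Pr[N_j(t^+-1)<v_j]$. By (8) and Fact A.3, $\prod_j(1-\alpha_j)\ge1-3\delta/2$. So $\sum_j\alpha_j\le-\ln(1-3\delta/2)\le3\delta$, and likewise $\sum_j\alpha_j'\le3\delta$. We show that $\alpha_j+\alpha'_j\ge13y_j$ for every $j<d$. Summing over $j<d$ then gives the contradiction $6\delta\ge13\delta/2$.

If $v_j\le\mu_j$, Fact A.1(b) gives
$$\alpha_j\ge\Pr[N_j(t)>\mu_j]\ge\tfrac1{16}\min\{1,Cy_1/16\}\ge13y_1\ge13y_j .$$

If $v_j>\mu_j$, let $i=\lfloor\mu_j\rfloor+1\le v_j$, and consider two independent events:

- $E_1$: $p_{ij}>x'$;
- $E_2$: more than $(n-m_j)x'$ candidates outside population $j$ have CCDF value at most $x'$.

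When both occur, the position of $(i,j)$ exceeds $m_jx+(n-m_j)x'\ge n(x+x')/2$. It is therefore at least $t^+$, and $N_j(t^+-1)<i\le v_j$. Hence $\alpha_j'\ge\Pr[E_1]\Pr[E_2]$.

The binomial count in $E_2$ has variance $(n-m_j)x'(1-x')\ge\frac n2\cdot\frac1n\cdot\frac18$. So $\Pr[E_2]\ge2^{-8}$ by Fact A.1(b). Next, $\Pr[E_1]=\Pr[\mathrm{Bin}(m_j,x')\le\lfloor\mu_j\rfloor]$, and
$$m_jx'-\lfloor\mu_j\rfloor\le m_j(x'-x)+\sqrt{\mu_j}\le\sqrt{m_jx'}\,\big(2\theta\sqrt{m_j}+1\big).$$
By Fact A.2,
$$\Pr[E_1]\ge\tfrac14e^{-16(2\theta\sqrt{m_j}+1)^2}\ge\tfrac14e^{-32-128\theta^2m_j}\ge\tfrac14e^{-32}\sqrt{y_j}.$$
Therefore $\alpha'_j\ge2^{-10}e^{-32}\sqrt{y_j}=13\sqrt{y_0y_j}\ge13y_j$.

**Case 2: $y_1>y_0$.** Now $\mu_1\ge2^{12}$ and $\theta\sqrt m\le c_1\sqrt{\ln(1/y_1)}\le2^{-11}$. The nonnegative variable $N_1(t^+-1)-N_1(t)$ has mean at most
$$m(x'-x)/2=\theta\sqrt{m\mu_1}+m\theta^2/2\le2^{-10}\sqrt{\mu_1}.$$
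By Markov's inequality, it exceeds $2^{-6}\sqrt{\mu_1}$ with probability at most $1/16$. When it does not, (8) confines $N_1(t)$ to a fixed set of at most $2^{-6}\sqrt{\mu_1}+1\le2^{-5}\sqrt{\mu_1}$ integers. By Fact A.1(c), each of these has probability at most $3/\sqrt{\mu_1}$. So (8) has probability at most $1/16+3/32<1/4$, a contradiction. □

## E Missing Proofs for Section 6

Let $s=\sqrt{q(1-q)/n}$ and $r=\sqrt{s/\varepsilon}$, so that $1/n\ll s\ll s/\varepsilon\ll r\ll1$. Call $(i,j)$ *central* if $|i/m_j-q|\le r$. Let $G_j^{(n)}$ be the value of $(p_{ij}-i/m_j)/s$ at $i=\lceil qm_j\rceil$.

The uniform quantile process converges weakly to a Brownian bridge, which has continuous paths (Shorack and Wellner, 1986, Chapter 3). This has two consequences. First, $G^{(n)}$ converges in law to $G$. Second, for every $\xi>0$ there is a $K$ such that, for large $n$, with probability at least $1-\xi$ the outcome is *regular*, meaning that
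$$|p_{ij}-i/m_j|\le Ks\ \text{ for all }(i,j),\qquad|p_{ij}-i/m_j-sG^{(n)}_j|\le\xi s\ \text{ for central }(i,j).$$

*Proof of Lemma 6.2.* Choose $\omega'\in(w(u),\omega)$. Let $\Lambda$ have tail $S(y)=\Pr[\Lambda>y]=(1+y_+/(\gamma\omega'))^{-\gamma}$, where $\gamma>2$ is a constant so large that
$$\operatorname{Var}\Lambda=\frac{\gamma^3\omega'^2}{(\gamma-1)^2(\gamma-2)}\le\omega^2 .$$
Use the table $\pi_{ij}=f(i/m_j)$, where $f(x)=S((x-\tau)\varepsilon/s)$ and $\tau$ is chosen so that the entries sum to $k$.

*Regret.* Let $W$ be $\tau+s\Lambda/\varepsilon$ clipped to $[0,1]$. Then $\int_0^1f=\mathbb EW$ and $\int_0^1xf=\mathbb EW^2/2$. Both integrands have total variation at most $2$. Comparing sums with integrals gives $\mathbb EW=q+O(1/n)$ and
$$\mathcal R=\frac{\mathbb EW^2}{2q}-\frac q2+O(1/n)=\frac{\operatorname{Var}W}{2q}+O(1/n)\le\frac{(1-q)\omega^2}{2n\varepsilon^2}+O(1/n).$$
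Since $\varepsilon\to0$, this is the claimed bound. The estimate for $\mathbb EW$ also gives $\tau=q+O(s/\varepsilon)$, because $q_0\in(0,1)$.

*Fairness.* Choose $\xi>0$ with $\Pr[\operatorname{osc}(G)>\omega'-2\xi]+2\xi\le u$. For large $n$, with probability at least $1-u$ the outcome is regular and $\operatorname{osc}(G^{(n)})\le\omega'-2\xi$. We show that such an outcome is fair.

Let $p_a\le p_b$. If $\hat p_a\le\hat p_b$, then $\pi_b\le\pi_a$. Otherwise
$$0<\hat p_a-\hat p_b\le(p_b-\hat p_b)-(p_a-\hat p_a)\le2Ks .$$
If both candidates are central, the middle expression is at most $\omega's$. Since $\ln f$ is $\varepsilon/(\omega's)$-Lipschitz, $\pi_b\le e^\varepsilon\pi_a$.

If one of them is not central, then for large $n$ the interval $[\hat p_b,\hat p_a]$ is at distance at least $r/2$ from $\tau$. On this interval $|(\ln f)'|\le2\gamma/r$. So $\ln(\pi_b/\pi_a)\le4K\gamma s/r=4K\gamma r\varepsilon\le\varepsilon$ for large $n$. □

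*Proof of Lemma 6.3.* Fix $0<\omega<w(u)$. Choose $\xi>0$ with $u+2\xi<1$ and $w(u+2\xi)\ge\omega+5\xi$. Throughout, $n$ is large.

*Step 1: two fair outcomes that are far apart.* Let $E\subset[-K,K]^d$ be the set of values of $G^{(n)}$ on fair regular outcomes. Let $E'$ be the compact set of points at sup-norm distance at most $\xi$ from $E$. Weak convergence implies convergence in the Lévy–Prokhorov metric, so $\Pr[G\in E']\ge1-u-2\xi$. The law of $G$ is symmetric and log-concave (Prékopa, 1973). Hence
$$\Pr\big[G\in\tfrac12E'+\tfrac12(-E')\big]\ge\sqrt{\Pr[G\in E']\Pr[G\in-E']}\ge1-u-2\xi .$$
By the definition of $w$, two points of $E'$ have a difference with oscillation at least $2w(u+2\xi)\ge2\omega+10\xi$. Moving one point by $\xi$ changes the oscillation by at most $2\xi$. So there are $z,z'\in E$ and populations $j,l$ with
$$(z_j-z_l)+(z'_l-z'_j)\ge2\omega+5\xi.\tag{9}$$
Fix fair regular outcomes that realize $z$ and $z'$.

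*Step 2: alternating between the two outcomes.* Suppose $|i/m_j-q|\le r/2$. Let $i'$, and then $i''$, be the largest integers with
$$\frac{i'}{m_l}\le\frac i{m_j}+s(z_j-z_l-2\xi),\qquad\frac{i''}{m_j}\le\frac{i'}{m_l}+s(z'_l-z'_j-2\xi).$$
The candidates $(i,j)$, $(i',l)$ and $(i'',j)$ are all central. By regularity, $p_{i'l}\le p_{ij}$ in the first outcome, and $p_{i''j}\le p_{i'l}$ in the second. Both outcomes are fair for the same table. Using (9) and $2/m\le\xi s$, we obtain
$$\pi_{i''j}\ge e^{-2\varepsilon}\pi_{ij},\qquad i''/m_j\ge i/m_j+2\omega s.\tag{10}$$

*Step 3: the variance of the cutoff.* Let $Y_n=(T^*-k)\varepsilon/(ns)$, which has mean zero, and fix reals $y<y'$. In a regular outcome, the position of $(i,j)$ is within $2Kns+d\le3Kns$ of $ni/m_j$.

Start from the largest $i$ with $i/m_j\le q+ys/\varepsilon-3Ks$, and iterate (10) until $i/m_j\ge q+y's/\varepsilon+3Ks$. This takes at most $(y'-y)/(2\omega\varepsilon)+O(1)$ steps, each of which starts within $r/2$ of $q$.

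In the first outcome, the initial candidate has position at most $k+yns/\varepsilon$, and the final one has position at least $k+y'ns/\varepsilon$. By Lemma 5.2(b), the initial entry is at least $e^{-\varepsilon}\Pr[Y_n\ge y]$, and the final entry is at most $e^{\varepsilon}\Pr[Y_n\ge y']$. Therefore
$$\Pr[Y_n\ge y']\ge e^{-(y'-y)/\omega-O(\varepsilon)}\Pr[Y_n\ge y].\tag{11}$$

We claim that $\liminf\mathbb EY_n^2\ge\omega^2$. If the lower limit is finite, tightness lets us pass to a subsequence that attains it and along which $Y_n$ converges in law to some $Y$. By (11), the tail $S$ of $Y$ satisfies $S(y')\ge e^{-(y'-y)/\omega}S(y)$ at all continuity points $y<y'$. So $S$ is positive and continuous, and $-\ln S$ is $(1/\omega)$-Lipschitz. The variable $-\ln S(Y)$ is standard exponential, so
$$1=\operatorname{Var}(-\ln S(Y))\le\operatorname{Var}(Y)/\omega^2 .$$
The claim follows from Fatou's lemma.

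Finally, $n^2s^2=k(1-q)$, so Lemma 5.2(a) gives
$$\mathcal R\ge\frac{(1-q)\,\mathbb EY_n^2}{2(n+1)\varepsilon^2}.$$
Hence $\liminf\overline{\mathcal R}\ge\omega^2$. Let $\omega\uparrow w(u)$. □
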